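\documentclass[12pt]{amsart}
\usepackage[scale=0.81]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\pen}{{\rm pen}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\JKL}{{\rm JKL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Km}{K_{\max}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{atheo}{Theorem}
\renewcommand{\theatheo}{\Alph{atheo}}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{\Alph{lem}}
\newcommand{\apart}[1]{\bigskip\noindent\textbf{#1}\ }

\begin{document}
\title[The cost of joint rank and variable selection]{The minimax cost of joint rank and
variable selection in a high-dimensional finite mixture regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}
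\maketitle

\begin{abstract}
We consider penalized maximum likelihood for mixtures of $K$ Gaussian regressions with $q$
responses, $d$ relevant predictors out of $p$, and coefficient matrices of rank $R$.
We prove an oracle inequality whose remainder is of order
$\{KR(d+q)\ln\ln n+Kd\ln K+d\ln(ep/d)\}/n$, where earlier results multiply the dimension
by $\ln n$. The design is arbitrary and the regression coefficients are unbounded.
For $K,d\ge2$ and complexity at most $n^{1-\gamma}$, this order is minimax over designs:
none of its three terms can be reduced.
\end{abstract}

\noindent\textbf{\textit{Keywords---}} Finite mixture regression; Low rank estimation;
Minimax rate; Oracle inequality; Variable selection

\tableofcontents

\section{Introduction}

In a finite mixture regression model, each of $n$ responses $Y_i\in\R^q$ follows one of $K$
linear models $Y_i=\beta_kx_i+\varepsilon_i$, with $x_i\in\R^p$ and
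$\varepsilon_i\sim\cN_q(0,\Sigma_k)$. The class $k$ is not observed. When $p$ and $q$ are
large, two restrictions keep the number of parameters under control. The first retains only
a set $J$ of predictors. The second bounds the rank of $\beta_k$ by some $R_k$. With diagonal
covariance matrices, the dimension $D$ of the model is then of order $\sum_kR_k(|J|+q)$.

For a single linear model, Bunea et al.\ \cite{Bunea} select $J$ and the rank together, at a
cost governed by this reduced dimension. Devijver \cite{Dev} obtained a counterpart for
mixtures, building on Massart \cite{Massart} and on Cohen and Le Pennec \cite{CLP}. Her
oracle inequality allows a random collection of models. It assumes bounded covariates and
bounded parameters, and that each model contains a nearly optimal density $\bar s$ with
$\bar s\ge e^{-\tau}s^\star$, where $s^\star$ is the true density. Her penalty is $D/n$ times
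a sum containing $\ln(n/D)$ and a further logarithm multiplied by the unknown $1\vee\tau$.

Similar inequalities are known for mixtures of experts \cite{MLP,NNCF}, including joint rank
and variable selection \cite{NNNC}. They also use bounded parameter sets and lose a logarithm
of $n$. For mixtures without covariates, the $\rho$-estimators of \cite{BB,Lec} need no bounds
on the parameters but keep a logarithmic factor. That factor has been removed for location
mixtures with bounded means and fixed $K$ \cite{GvH,Doss}. Sharp rates have also been obtained
recently for nonparametric location mixtures in fixed dimension \cite{ChenWu,WangLi}.
On the other hand, as Hartigan \cite{Hart} conjectured, the likelihood ratio for a univariate
two-component mixture with an unbounded mean grows like $\ln\ln n$; see \cite{LiuShao}.

In this article, we determine the cost of joint rank and variable selection up to absolute
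constants. We show that the criterion of \cite{Dev} satisfies an oracle inequality with a
penalty of order
\[
\frac1n\Bigl\{D\ln\ln n+K|J|\ln\Km+|J|\ln\frac{ep}{|J|}\Bigr\},
\]
where $\Km$ is the largest number of classes considered. No condition is placed on the design
or on the size of the $\beta_k$, the covariance matrices may be full, and $\tau$ leaves the
penalty. We then prove a matching minimax lower bound. Its term $K|J|\ln K$ comes from the
covariates: it is the cost of recognizing the same class at different design points.

The main obstacle is that a fitted component can be close to a true one at some design points
and arbitrarily far from all of them at others. A union bound over these patterns would cost
$\ln n$ per predictor and per class. We describe the pattern instead through $2|J|$ design
points chosen at random. Likelihood integrals control what this description misses, and a
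polynomial approximation controls the rest.

Section~\ref{sec:2} defines the models. Section~\ref{sec:3} states the oracle inequality and
the lower bound. Section~\ref{sec:4} draws consequences for the Lasso-Rank procedure. The
Appendix contains the proofs, with credit for the tools they borrow.

\section{The model and the collection of models}
\label{sec:2}

\subsection{Mixtures of linear regressions}

Let $n\ge3$ and $[n]=\{1,\ldots,n\}$. The points $x_1,\ldots,x_n\in\R^p$ are deterministic;
for a random design, the oracle inequality applies conditionally. The responses
$Y_1,\ldots,Y_n$ are independent, with arbitrary densities $s^\star_i=s^\star(\cdot|x_i)$ on
$\R^q$. We estimate $s^\star$ by a mixture
\begin{equation}\label{mix}
s_\xi(y|x)=\sum_{k=1}^K\pi_k\,\varphi(y|\beta_kx,\Sigma_k),\qquad
\pi_k\ge0,\quad \sum_{k=1}^K\pi_k=1,
\end{equation}
where $\varphi$ is the Gaussian density and $\xi=(\pi_k,\beta_k,\Sigma_k)_{k\le K}$.

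Fix $0<a\le A$ and a linear space $\mathcal L$ of symmetric $q\times q$ matrices that contains
the identity. Let $\nu$ be its dimension. We require
\begin{equation}\label{cov}
\Sigma_k^{-1}\in\mathcal L,\qquad aI\preceq\Sigma_k\preceq AI,
\end{equation}
and put $\chi=A/a$. The diagonal case treated in \cite{Dev} has $\nu=q$. Block-diagonal and
unrestricted matrices are other possible choices.

\subsection{The collection of models}

Fix $\Km\le n$. Let $\cM$ be the set of triples $m=(K,J,\mathbf R)$ with $K\le\Km$,
$\emptyset\ne J\subset[p]$ and $\mathbf R\in\{1,\ldots,|J|\wedge q\}^K$. The model $S_m$
consists of the densities \eqref{mix} that satisfy \eqref{cov} and for which each $\beta_k$
has rank at most $R_k$ and zero columns outside $J$. Define
\begin{gather*}
D_m=\sum_{k=1}^K\{R_k(|J|+q-R_k)+\nu+1\},\qquad L=\ln(e\chi\ln n),\\
\Delta_m=D_mL+K|J|\ln\Km+|J|\ln\frac{ep}{|J|},\qquad
w_m=|J|\ln\frac{e^2p}{|J|}+\sum_{k=1}^KR_k .
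\end{gather*}
Thus $D_m-1$ is the number of free parameters. We have $K|J|\le D_m$, $w_m\le2\Delta_m$ and
\begin{equation}\label{kraft}
\sum_{m\in\cM}e^{-w_m}\le\sum_{d\ge1}e^{-d}\sum_{K\ge1}(e-1)^{-K}\le1 .
\end{equation}

The estimator may be restricted to fixed nonempty subsets $S'_m\subset S_m$, such as the
bounded models of \cite{Dev}. It may also be restricted to a nonempty subcollection
$\tilde\cM\subset\cM$, which can depend on the data in any way. All estimators are assumed
measurable.

\section{Oracle inequality}
\label{sec:3}

\subsection{Divergences}

For conditional densities $s,t$ and $\lambda>0$, write $s_i=s(\cdot|x_i)$ and
\begin{gather*}
h^2(s,t)=\frac1n\sum_{i=1}^n\int(\sqrt{s_i}-\sqrt{t_i})^2,\qquad
\KL(s,t)=\frac1n\sum_{i=1}^n\int s_i\ln\frac{s_i}{t_i},\\
\KL_\lambda(s,t)=\frac1{n\lambda}\sum_{i=1}^n\ln\int s_i\Bigl(\frac{s_i}{t_i}\Bigr)^\lambda .
\end{gather*}
The last quantity is the R\'enyi divergence of order $1+\lambda$, and $h^2\le\KL\le\KL_\lambda$.

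The loss in \cite{Dev} is $\JKL_\alpha(s,t)=\alpha^{-1}\KL\{s,(1-\alpha)s+\alpha t\}$, with
$0<\alpha<1$. Recall that $\KL(s,u)\le(2+\ln\|s/u\|_\infty)h^2(s,u)$
\cite[Lemma~7.23]{Massart}. By convexity of $h^2$, it follows that
$\JKL_\alpha\le\{2-\ln(1-\alpha)\}h^2$. Our bounds on $h^2$ therefore apply to that loss too.

\subsection{Oracle inequality for a general selection procedure}

\begin{theo}\label{main}
There are absolute constants $\kappa\ge1$ and $C$ with the following property. Suppose that
\[
\pen(m)\ge\kappa\Delta_m/n\qquad\text{for all }m\in\cM .
\]
Let $(\hat m,\hat s)$ minimize $-n^{-1}\sum_i\ln t_i(Y_i)+\pen(m)$, to within $1/n$, over
$m\in\tilde\cM$ and $t\in S'_m$. Then, for every design and every $s^\star$:
\begin{itemize}
\item[a)] If $\tilde\cM$ is deterministic,
\[
\E\,h^2(s^\star,\hat s)\le C\min_{m\in\tilde\cM}
\Bigl\{\inf_{t\in S'_m}\KL(s^\star,t)+\pen(m)\Bigr\}.
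\]
\item[b)] If $\tilde\cM$ is random, then for every $\lambda\in(0,1]$,
\[
\E\,h^2(s^\star,\hat s)\le C\,\E\min_{m\in\tilde\cM}
\Bigl\{\inf_{t\in S'_m}\KL_\lambda(s^\star,t)+\pen(m)+\frac{w_m}{\lambda n}\Bigr\}.
\]
\end{itemize}
\end{theo}

The estimator does not depend on $\lambda$. Under the assumption made in \cite{Dev}, part b)
takes the following form.

\begin{coro}\label{cor}
Suppose that each $S'_m$ contains some $\bar s_m\ge e^{-\tau}s^\star$ with
$\KL(s^\star,\bar s_m)\le\inf_{t\in S'_m}\KL(s^\star,t)+\delta_{\KL}/n$. Then
\[
\E\,h^2(s^\star,\hat s)\le C\,\E\min_{m\in\tilde\cM}
\Bigl\{\inf_{t\in S'_m}\KL(s^\star,t)+\pen(m)+\frac{(1\vee\tau)w_m+\delta_{\KL}}{n}\Bigr\}.
\]
\end{coro}

Compared with Theorem~3.1 of \cite{Dev}, the factor $\ln(n/D_m)$ has become $\ln\ln n$. This
is a gain as soon as $n/D_m$ exceeds $\ln n$. Moreover, $\ln p$ multiplies only $|J|$. The
constant $\tau$ multiplies only $w_m$, which involves neither $q$ nor the products $R_k|J|$.

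\subsection{Optimality of the rate}

Take diagonal covariance matrices. For $d\le p$ and $R\le d\wedge q$, let
$\mathcal F(K,d,R)$ be the union of the models $S_{(K,J,(R,\ldots,R))}$ over $|J|=d$, and put
\[
\Psi=KR(d+q)\ln\ln n+Kd\ln K+d\ln(ep/d).
\]

\begin{theo}\label{minimax}
There are absolute constants $c,C>0$ with the following property. Let $\gamma\in(0,1)$,
$n\ge n_0(\gamma)$, $K\ge2$, $d\ge2$, $\chi\le\ln n$ and $\Psi\le n^{1-\gamma}$. Then
\[
c\,\frac\Psi n\le\sup_{x_1,\ldots,x_n}\ \inf_{\tilde s}\ \sup_{s^\star\in\mathcal F(K,d,R)}
\E\,h^2(s^\star,\tilde s)\le C\,\frac\Psi n ,
\]
where the infimum is over all estimators. The lower bound remains true with
$x_i\in[0,1]^p$ and known covariance matrices $aI$.
\end{theo}

The upper bound is Theorem~\ref{main} a) with $\Km=K$, $\tilde\cM=\cM$, $S'_m=S_m$ and
$\pen(m)=\kappa\Delta_m/n$. That estimator needs neither $d$ nor $R$. It also adapts to $K$
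whenever $\Km$ is bounded by a fixed power of $K\vee\ln n$. For larger $\Km$, we obtain only
$\ln\Km$ in place of $\ln K$.

The lower bound concerns the least favorable design and uses large regression coefficients.
We make no claim of optimality for a given design, for a bounded set of coefficients, or
for $K=1$.

\section{Lasso-Rank procedure}
\label{sec:4}

\subsection{Predictors selected by the Group-Lasso}

The Lasso-Rank procedure \cite{Proc} collects the sets $J$ that appear along a Group-Lasso
path. It refits each one by maximum likelihood under rank constraints and chooses among the
fits by a penalized criterion. The resulting $\tilde\cM$ is random, so
Theorem~\ref{main} b) covers the last two steps, with no constraint on the size of the
refitted coefficients. If $s^\star\in S'_{m^\star}$, inequality \eqref{path} below also gives
\[
\E\,h^2(s^\star,\hat s)\le C\,\pen(m^\star)+2\,\Prob(m^\star\notin\tilde\cM).
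\]
Bounding the last probability requires conditions on the design, and we do not address it.

\subsection{Consequences for the slope heuristic}

Since $K|J|\le D_m$, Theorem~\ref{main} applies to
\[
\pen(m)=\kappa_1\frac{D_m}n+\kappa\frac{|J|}n\ln\frac{ep}{|J|},\qquad
\kappa_1\ge\kappa\ln(e\chi\Km\ln n).
\]
Apart from the usual cost of choosing $J$, this penalty is proportional to the dimension, as
the slope heuristic presupposes. The slope need only grow like $\ln\ln n$ when $\chi$ and $\Km$
are fixed. By Theorem~\ref{minimax}, no procedure satisfies the oracle inequality with a
bounded slope in the remainder. Our constants are not sharp, so we do not validate a
particular calibration rule.

\section*{Appendix}

Part~A deduces Theorem~\ref{main} from a deviation inequality, Theorem~\ref{LR}. Part~B
collects tools, Part~C proves Theorem~\ref{LR}, and Part~D proves the lower bound. The letters
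$c,C$ denote positive absolute constants that may change from line to line. After rescaling
the responses we assume $a=1$, so that every precision matrix $\Omega=\Sigma^{-1}$ satisfies
$\chi^{-1}I\preceq\Omega\preceq I$. We write $H^2=nh^2$, also for nonnegative functions that
do not integrate to one.

\apart{A. A deviation inequality for the likelihood ratio}

\begin{atheo}\label{LR}
Let $f$ belong to any model of the collection, and let $m=(K,J,\mathbf R)\in\cM$. Put
\[
\Gamma=D_mL+K|J|\ln\Km,\qquad
W_f(m)=\sup_{g\in S_m}\Bigl\{\sum_{i=1}^n\ln\frac{g_i}{f_i}(Y_i)+\frac{H^2(f,g)}{32}\Bigr\}.
\]
If the data have density $f$, then $\E_f\exp\{c_0W_f(m)\}\le e^{C\Gamma}$ for an absolute
constant $c_0>0$.
\end{atheo}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $W_f=\max_m\{W_f(m)-\kappa\Delta_m\}_+$. By Theorem~\ref{LR} and \eqref{kraft},
$\E_fe^{c_0W_f}\le2$ if $\kappa$ is large enough. For $m\in\tilde\cM$ and $f\in S'_m$, the
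definition of $\hat s$ gives
$\sum_i\ln(\hat s_i/f_i)(Y_i)\ge\kappa\Delta_{\hat m}-n\,\pen(m)-1$. Hence
$H^2(f,\hat s)/32\le W_f+n\,\pen(m)+1$, and
\begin{equation}\label{path}
H^2(s^\star,\hat s)\le2n\KL(s^\star,f)+64\{W_f+n\,\pen(m)+1\}.
\end{equation}
The Donsker--Varadhan inequality gives $c_0\E W_f\le n\KL(s^\star,f)+\ln2$. Since
$n\,\pen(m)\ge1$, this proves a).

For b), choose $f_m\in S'_m$ within $1/n$ of the infimum of $\KL_\lambda(s^\star,\cdot)$,
ignoring the models where it is infinite. Let $u=\lambda/(1+\lambda)$. H\"older's inequality
under $f_m$ gives
\[
\E\exp(uc_0W_{f_m})\le2^u\exp\{un\KL_\lambda(s^\star,f_m)\}.
\]
By \eqref{kraft}, the variable
$V=\max_m[u\{c_0W_{f_m}-n\KL_\lambda(s^\star,f_m)-\ln2\}-w_m]$ satisfies $\E e^V\le1$, so
$\E V_+\le1$. For all $m$ simultaneously,
\[
c_0W_{f_m}\le n\KL_\lambda(s^\star,f_m)+\ln2+2(w_m+V_+)/\lambda .
\]
Insert this in \eqref{path}, minimize over $m\in\tilde\cM$ and take expectations. The term
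$\E V_+/\lambda$ is absorbed because $w_m\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\lambda=1/(1\vee\tau)$. For $z\le1/\lambda$,
\[
e^{\lambda z}-1-\lambda z\le e\lambda(e^{-z}-1+z).
\]
Indeed, for $z\le0$ the left side is at most $\lambda z^2/2\le\lambda(e^{-z}-1+z)$. For $z>0$ it
is at most $\lambda\min(z,z^2)$, while $e^{-z}-1+z\ge\min(z,z^2)/e$. Take
$z=\ln(s^\star_i/\bar s_{m,i})$ and integrate against $s_i^\star$. This gives
$\KL_\lambda(s^\star,\bar s_m)\le(1+e)\KL(s^\star,\bar s_m)$, and b) applies.
\end{proof}

\apart{B. Auxiliary results}

We now fix $m$ and $f$. Write $d=|J|$ and $D=D_m$, and regard the $x_i$ as vectors of $\R^d$.
Write $f_i=\sum_j\bar\pi_j\bar\varphi_{j,i}$, where the sum has at most $\Km$ terms and
$\bar\varphi_{j,i}$ has mean $\bar\mu_{j,i}$ and precision $\bar\Omega_j$. These means need not
be functions of the predictors in $J$.

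A component is a pair $\theta=(\beta,\Omega)$, with density $\varphi_{\theta,i}$ at $x_i$. For
components of rank at most $R$, set $D_R=R(d+q)+\nu$ and $\Gamma_R=D_RL+d\ln\Km$. Then
$\sum_kD_{R_k}\le2D$ and $\sum_k\Gamma_{R_k}\le2\Gamma$. For two Gaussian densities, let
\[
\rho^2(\varphi,\varphi')=|\mu-\mu'|^2+\|\Omega-\Omega'\|_F^2,
\]
and write $\rho_i(\theta,\theta')=\rho(\varphi_{\theta,i},\varphi_{\theta',i})$. Finally, define
\[
T=16\sqrt{\chi\ln n},\qquad\delta=\frac1{32\chi\ln n},\qquad
N_\theta(t)=\Bigl\{i\in[n]:\min_j\rho(\varphi_{\theta,i},\bar\varphi_{j,i})\le t\Bigr\}.
\]

\apart{B.1 Gaussian densities.}

\begin{lem}\label{gauss}
We have $\int\sqrt{\varphi\varphi'}\le\exp\{-\rho^2(\varphi,\varphi')/(16\chi)\}$. If $|u|\ge1$
and $|u|\,\|\Omega-\Omega'\|_{\rm op}\le1/(2\chi)$, then
$\int\varphi'(\varphi/\varphi')^u\le\exp\{2u^2\chi^2\rho^2(\varphi,\varphi')\}$.
\end{lem}

\begin{proof}
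Let $\Omega_t=t\Omega+(1-t)\Omega'$ and $F(t)=-\frac12\ln\det\Omega_t$. Gaussian integration
gives
\[
\ln\int\varphi^u\varphi'^{1-u}=\frac{u(u-1)}2
\bigl\{(\mu-\mu')^\top\Omega\Omega_u^{-1}\Omega'(\mu-\mu')+F''(t)\bigr\}
\]
for some $t$ in the convex hull of $0,1,u$. Here
$F''(t)=\frac12\|\Omega_t^{-1/2}(\Omega-\Omega')\Omega_t^{-1/2}\|_F^2$. For $u=1/2$, we have
$\Omega_t\preceq I$ and $\Omega\Omega_u^{-1}\Omega'=2(\Sigma+\Sigma')^{-1}\succeq\chi^{-1}I$,
so the braces are at least $\rho^2/(2\chi)$. In the second case, $\Omega_t\succeq I/(2\chi)$
for $|t|\le|u|$, so the braces are at most $2\chi^2\rho^2$.
\end{proof}

\apart{B.2 Covering and chaining.}
Part (i) of the next lemma is the usual volume argument; see \cite{CP} for low-rank matrices.
Part (ii) is a case of the dual Sudakov inequality \cite[Section~3.3]{LT}. Part (iii) combines
Dudley's packing argument \cite{Dud} with a theorem of Warren; related bounds that depend on
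the ambient dimension appear in \cite{ZK}.

\begin{lem}\label{cover}
Let $0<t\le1$.
\begin{itemize}
\item[(i)] A set of diameter at most $u$ in a seminormed space of dimension $k$ splits into at
most $(C/t)^k$ sets of diameter at most $tu$. The same holds, with $k=2R(d+q)$, for a set of
$q\times d$ matrices of rank at most $R$, under the seminorms $\max_{i\in G}|\beta x_i|$ and
$(\sum_{i\in G}|\beta x_i|^2)^{1/2}$, where $G\subset[n]$.
\item[(ii)] Let $a_1,\ldots,a_n$ lie in the unit ball of $\R^k$. A set of $r\times k$ matrices
whose columns have norm at most $\sigma$ splits into at most $2e^{rk/2}$ sets, within which
$\max_i|(W-W')a_i|\le12\sigma\sqrt{\ln n}$.
\item[(iii)] Let $P$ be a polynomial map of degree at most $N\ge1$ from $\R^k$ to a Hilbert
space. A subset of its image whose pairwise distances lie in $[t,1]$ has at most $(CN/t)^{2k}$
points.
\end{itemize}
\end{lem}

\begin{proof}
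(i) The first claim is standard. For the second, fix $\beta_0$ in the set and write
$\beta-\beta_0=UV$, where $U$ has $r=2R\wedge q$ orthonormal columns. Then $\|V\|\le u$ and
$\|UV-U'V'\|\le\|U-U'\|_{\rm op}\|V\|+\|V-V'\|$. Apply the first claim to $U$ and to $V$.

(ii) Give the entries independent $\cN(0,\sigma^2/r)$ laws. By Gaussian concentration and a
union bound, the symmetric set $\{W:\max_i|Wa_i|\le3\sigma\sqrt{\ln n}\}$ has probability at
least $1/2$. Its translate by a matrix $W$ of our set therefore has probability at least
$\frac12\exp\{-r\|W\|_F^2/(2\sigma^2)\}\ge\frac12e^{-rk/2}$. At most $2e^{rk/2}$ such
translates are disjoint. A maximal disjoint family gives the partition.

(iii) Let $v_1,\ldots,v_\cN$ be such points. The vectors $(v_j-v_1,1)$ have norm at most
$\sqrt2$, and any two span a parallelogram of area at least $t$. Their angles are thus at least
$t/2$. A standard Gaussian linear form gives opposite signs to any two of them with
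probability at least $t/(2\pi)$. Hence some $l=k+\lceil4\pi t^{-1}\ln\cN\rceil$ forms give
them distinct sign vectors with no zero entry.

Warren's theorem \cite{War} states that $l\ge k$ real polynomials of degree at most $N$ in $k$
variables have at most $(4eNl/k)^k$ such sign vectors. So $y=k^{-1}\ln\cN$ satisfies
$e^y\le C(N/t)(1+y)\le2C(N/t)e^{y/2}$, which proves the claim.
\end{proof}

\begin{lem}\label{chain}
Let $(\Theta,\mathsf d)$ be a countable pseudometric space of diameter at most $1$, and let
$b,v\ge0$. Suppose that, for each $j\ge1$, $\Theta$ splits into at most $e^{jb}$ sets of
diameter at most $2^{-j}$. Suppose that $\E\exp\{2(Z_\theta-Z_{\theta'})/t\}\le e^v$ whenever
$0<t\le1$ and $\mathsf d(\theta,\theta')\le t$. Then
$\E\exp(\sup_\theta Z_\theta-Z_{\theta_0})\le e^{v+2b}$ for every $\theta_0\in\Theta$.
\end{lem}

\begin{proof}
We use the standard chaining argument. By monotone convergence, assume that $\Theta$ is finite.
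Points at distance zero carry almost surely equal variables, as is seen by letting $t\to0$.
Take $2^{-j}$-nets of size at most $e^{jb}$, starting from $\{\theta_0\}$. Link each point of
the $j$th net to a nearest point of the previous net, and let $X_j$ be the largest increment
along these links. Then $\E\exp(2^jX_j)\le e^{jb+v}$. Conclude by H\"older's inequality with
weights $2^{-j}$.
\end{proof}

\apart{B.3 Likelihood integrals for one component.}
For $S\subset[n]$, put $\varphi_{\theta,S}=\prod_{i\in S}\varphi_{\theta,i}(y_i)$ and
$\rho_S^2=\sum_{i\in S}\rho_i^2$. We need a local bound on the integral of Shtarkov \cite{Sht}.

\begin{lem}\label{sht}
Let $S\neq\emptyset$, $w>0$ and $0<\varepsilon\le1$. Let $\Theta$ be a countable set of
components of rank at most $R$, with $\rho_S^2(\theta,\theta')\le w$ for all
$\theta,\theta'\in\Theta$. Then $\Theta$ splits into at most $(C\chi/\varepsilon)^{CD_R}$ parts
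$\Theta'$ such that, for $\theta_0\in\Theta'$,
\[
\int\varphi_{\theta_0,S}\sup_{\theta\in\Theta'}
\Bigl(\frac{\varphi_{\theta,S}}{\varphi_{\theta_0,S}}\Bigr)^2\le\exp(\varepsilon w+CD_R).
\]
In particular, $\int\sup_\Theta\varphi_{\theta,S}\le\exp(w+CD_RL)$.
\end{lem}

\begin{proof}
Let $\mathsf d=16\chi\max(\rho_S/\sqrt{\varepsilon w},\|\Omega-\Omega'\|_{\rm op})$.
By Lemma~\ref{cover}(i), $\Theta$ splits into the stated number of parts of $\mathsf d$-diameter
at most $1$, and each part satisfies the covering hypothesis of Lemma~\ref{chain} with
$b=CD_R$. Within a part, let $\mathsf d(\theta,\theta')\le t\le1$. The Cauchy--Schwarz
inequality under $\varphi_{\theta',S}$ and Lemma~\ref{gauss} give
\[
\int\varphi_{\theta_0,S}\Bigl(\frac{\varphi_{\theta,S}}{\varphi_{\theta',S}}\Bigr)^{4/t}
\le\exp\{4\chi^2\rho_S^2(\theta_0,\theta')+64\chi^2t^{-2}\rho_S^2(\theta,\theta')\}
\le e^{\varepsilon w}.
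\]
Apply Lemma~\ref{chain} to $Z_\theta=2\ln\varphi_{\theta,S}$ under $\varphi_{\theta_0,S}$. For the
last claim, take $\varepsilon=1$, use the Cauchy--Schwarz inequality and sum over the parts.
\end{proof}

\apart{B.4 Describing a component through a few design points.}
For $B\subset[n]$, let
\[
\cA(B)=\Bigl\{i\in[n]:x_i=\sum_{b\in B}a_bx_b\text{ for some }(a_b)\text{ with }
\sum_ba_b^2\le1\Bigr\}.
\]
The next lemma uses the exchange argument for $D$-optimal designs \cite{Madan} and the
leave-one-out argument of \cite{GW}. Sample compression was applied to Gaussian mixtures, in a
different way, in \cite{Ash}.

\begin{lem}\label{basis}
For any $x_1,\ldots,x_n\in\R^d$, there is a map $S\mapsto B(S)\subset S$ such that
$|B(S)|\le2d$ and $S\subset\cA(B(S))$. If $S$ contains each point of a set $N$ independently
with probability $u>0$, and no other point, then $\E|N\setminus\cA(B(S))|\le2d/u$.
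\end{lem}

\begin{proof}
Order the subsets $B$ of size at most $2d$ by the rank of $Q_B=\sum_{b\in B}x_bx_b^\top$, then
by the product of its nonzero eigenvalues, then by a fixed rule. Let $B=B(S)$ be the greatest
one contained in $S$. It spans the same space as $S$, and we work in that space.

Let $i\in S\setminus B$ with $x_i\ne0$, and put $l=x_i^\top Q_B^{-1}x_i$. Adding $i$ multiplies
the determinant by $1+l$, so $|B|=2d$. The $2d+1$ numbers $x_j^\top Q_{B\cup\{i\}}^{-1}x_j$,
$j\in B\cup\{i\}$, sum to at most $d$, so one of them is below $1/2$. Removing that point
multiplies the determinant by more than $1/2$. Maximality now forces $l<1$. The coefficients
$a_b=x_b^\top Q_B^{-1}x_i$ represent $x_i$, and their squares sum to $l$.

If $i\notin B(S\cup\{i\})$, then $B(S\cup\{i\})=B(S)$ and so $i\in\cA(B(S))$. For $i\in N$, it
follows that
\[
\Prob\{i\notin\cA(B(S))\}\le\Prob\{i\in B(S\cup\{i\})\}=\Prob\{i\in B(S)\}/u .
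\]
Sum over $i\in N$.
\end{proof}

\begin{lem}\label{cells}
Let $|B|\le2d$ and $t\in\{T,2T\}$. The components $\theta$ of rank at most $R$ with
$B\subset N_\theta(t)$ can be partitioned into at most $e^{C\Gamma_R}$ cells. Each cell comes
with a set $G\subset[n]$ such that, for all $\theta,\theta'$ in the cell,
\[
N_\theta(t)\cap\cA(B)\subset G,\qquad\rho_i(\theta,\theta')\le\delta\quad\text{for all }i\in G .
\]
\end{lem}

\begin{proof}
The components with $N_\theta(t)=\emptyset$ form one cell, with $G=\emptyset$. For each other
component, record an index $j$ with $\|\Omega-\bar\Omega_j\|_F\le t$. For each $b\in B$, record
an index $j_b$ with $|\beta x_b-\bar\mu_{j_b,b}|\le t$. This gives at most $\Km^{2d+1}$ classes.
Fix a class and a member $\beta_0$ of it, and write $\cA=\cA(B)$. Then
$|(\beta-\beta_0)x_b|\le2t$ for $b\in B$.

It suffices to refine the class into $e^{CD_R}$ subclasses, each with a set
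$G\supset N_\theta(t)\cap\cA$ on which
\begin{equation}\label{coarse}
|(\beta-\beta')x_i|\le Ct\ln n .
\end{equation}
Indeed, Lemma~\ref{cover}(i), applied to $\beta$ and to $\Omega$, then reduces the diameter to
$\delta$ at the cost of a factor $e^{CD_RL}$.

If $d\le\ln n$, take $G=\cA$. There $|(\beta-\beta_0)x_i|\le2t\sqrt{2d}$, so \eqref{coarse} holds.

Suppose that $d>\ln n$. Write $\beta-\beta_0=UV$, where $U$ has $r=2R\wedge q$ orthonormal
columns. Apply Lemma~\ref{cover}(ii) to the matrices $(Vx_b)_{b\in B}$, with the coefficient
vectors that define $\cA$. We obtain at most $2e^{rd}$ subclasses. In each, there are fixed
vectors $v_i\in\R^r$ with
\[
|\beta x_i-\beta_0x_i-Uv_i|\le t_1:=24t\sqrt{\ln n}\qquad(i\in\cA).
\]
Next apply Lemma~\ref{basis} to the vectors $v_i$ and the set $N_\theta(t)\cap\cA$. It selects a
subset $B'$ of size at most $2r$. Record $B'$ and, for $b\in B'$, an index $j_b$ as above. There
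are at most $(1+n\Km)^{2r}\le e^{CRd}$ records, because $\Km\le n<e^d$.

Let $G$ be the set of $i\in\cA$ for which $v_i$ is a combination of $(v_b)_{b\in B'}$ with a
coefficient vector of norm at most $1$. Then $G$ depends only on the record and contains
$N_\theta(t)\cap\cA$. For $b\in B'$, the vector $Uv_b$ is within $t+t_1$ of the fixed vector
$\bar\mu_{j_b,b}-\beta_0x_b$. Apply Lemma~\ref{cover}(ii) to these differences. This gives at
most $2e^{qr}$ further subclasses, in which $|(U-U')v_i|\le12(t+t_1)\sqrt{\ln n}$ on $G$.
Hence \eqref{coarse} holds.
\end{proof}

\apart{C. Proof of Theorem~\ref{LR}}

Throughout this part, the data have density $f$. Following a classical device \cite{vdG}, put
\[
\ell(g)=\sum_{i=1}^n\ln\frac{f_i+g_i}{2f_i}(Y_i).
\]
For a density $g$, concavity gives $\sum_i\ln(g_i/f_i)(Y_i)\le2\ell(g)$. The inequalities
$\ln z\le2(\sqrt z-1)$ and $|\sqrt f-\sqrt{(f+g)/2}|\ge|\sqrt f-\sqrt g|/4$ give
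\begin{equation}\label{drift}
\E\,\ell(g)\le-H^2\{f,(f+g)/2\}\le-H^2(f,g)/16 .
\end{equation}

\apart{C.1 Reductions.}
Replacing $\pi_k$ by $(\pi_k+1/n)/(1+K/n)$ turns $g$ into a mixture $g'$ whose weights are at
least $1/(2n)$. We have $\sum_i\ln(g_i/g_i')\le K$ and $H^2(g,g')\le2K$. Hence
\[
W_f(m)\le2K+2\sup\{\ell(g)+H^2(f,g)/32\},
\]
where the supremum is over mixtures with weights at least $1/(2n)$. By continuity, we may
restrict it to a countable set of parameters $\xi=(\pi_k,\theta_k)_k$. Below, $\xi$ and each
$\theta_k$ range over countable sets, and $g=s_\xi$.

We shall find an absolute constant $C_0\ge1$ such that, for $M\ge C_0\Gamma$,
\begin{equation}\label{goal}
\Prob\bigl\{\exists\,\xi:\ H^2(f,g)\le M,\ \ \ell(g)+H^2(f,g)/16>M/64\bigr\}\le e^{-cM}.
\end{equation}
Apply \eqref{goal} to $M,2M,4M,\ldots$. With probability at least $1-Ce^{-cM}$, every $\xi$
then satisfies $\ell(g)+H^2(f,g)/32\le M/64$. Integrating this tail bound proves
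Theorem~\ref{LR}.

To prove \eqref{goal}, it suffices to bound the probability by $e^{C\Gamma-cM}$. We may
therefore take union bounds over $e^{C\Gamma}$ cases. In particular, we fix dyadic numbers
$\tilde\pi_k$ and consider only those $\xi$ for which $H^2(f,g)\le M$ and
$\tilde\pi_k\le\pi_k<2\tilde\pi_k$. There are at most $(C\ln n)^K$ choices of $(\tilde\pi_k)$.

If $i\notin N_\theta(T)$, Lemma~\ref{gauss} gives
$\int\sqrt{f_i\varphi_{\theta,i}}\le\Km n^{-16}$. Put
$u_i=\sum_k\pi_k\one\{i\notin N_{\theta_k}(T)\}$. Then
$\int\sqrt{f_ig_i}\le\sqrt{1-u_i}+n^{-14}$, so $u_i\le\int(\sqrt{f_i}-\sqrt{g_i})^2+2n^{-14}$.
Summing over $i$,
\begin{equation}\label{farmass}
\sum_k\pi_k\{n-|N_{\theta_k}(T)|\}\le2M .
\end{equation}

\apart{C.2 Random localization and decomposition.}
Let $\eta=1/4000$ and $\alpha=4Kd/(\eta M)$. If $C_0$ is large, then $\alpha\le1/2$.
Independently of the data, draw independent sets $S_1,\ldots,S_K\subset[n]$, where $S_k$
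contains each index independently with probability $\alpha\tilde\pi_k$. Put $B_k=B(S_k)$. Call
$\xi$ \emph{good} if
\[
B_k\subset N_{\theta_k}(2T)\ \text{ for all }k,\qquad
\sum_k\tilde\pi_k|N_{\theta_k}(2T)\setminus\cA(B_k)|\le\eta M .
\]
Fix $\xi$. By \eqref{farmass}, the event that $S_k\subset N_{\theta_k}(2T)$ for all $k$ has
probability at least $e^{-4\alpha M}=e^{-16Kd/\eta}$. Given this event, Lemma~\ref{basis} bounds
the expectation of the sum by $2Kd/\alpha=\eta M/2$. So $\xi$ is good with probability at least
$p_0=\frac12e^{-16Kd/\eta}\ge e^{-C\Gamma}$.

For any data at which the event in \eqref{goal} occurs, one of its witnesses $\xi$ is thus good
with probability at least $p_0$. By Fubini's theorem, we may fix $B_1,\ldots,B_K$ and consider
only good $\xi$, at the cost of a factor $1/p_0$.

Apply Lemma~\ref{cells} with $t=2T$ to each component, and cut the range of each $\ln\pi_k$
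into intervals of length at most $\delta$. This splits the good parameters into at most
$e^{C\Gamma}$ classes. Fix a nonempty class $\Xi$. Let $G_k$ be its associated sets and
$E_k=[n]\setminus G_k$. For $\xi\in\Xi$, goodness and \eqref{farmass} give
\begin{equation}\label{Emass}
\sum_k\tilde\pi_k|E_k\cap N_{\theta_k}(2T)|\le\eta M,\qquad\sum_k\pi_k|E_k|\le3M .
\end{equation}
We have $g\le g^{(1)}+g^{(2)}+\tilde g$, where
\begin{gather*}
g^{(1)}_i=\sum_k\pi_k\varphi_{\theta_k,i}\one\{i\notin N_{\theta_k}(T)\},\qquad
g^{(2)}_i=\sum_k\pi_k\varphi_{\theta_k,i}\one\{i\in E_k\cap N_{\theta_k}(T)\},\\
\tilde g_i=\sum_k\pi_k\varphi_{\theta_k,i}\one\{i\in G_k\}.
\end{gather*}
Now $f+g\le(f+\tilde g)(1+g^{(1)}/f)(1+g^{(2)}/f)$ and $\tilde g\le g$. With \eqref{drift}, this
gives, for every $\xi\in\Xi$,
\begin{equation}\label{split}
\ell(g)+H^2(f,g)/16\le Z_1+Z_2+Z_3,
\end{equation}
where
\[
Z_j=\sup_\Xi\sum_i\ln\{1+(g_i^{(j)}/f_i)(Y_i)\}\quad(j=1,2),\qquad
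Z_3=\sup_\Xi\{\ell(\tilde g)-\E\,\ell(\tilde g)\}.
\]

\apart{C.3 Distant components.}
We show that
\begin{equation}\label{Z1}
\E\,e^{Z_1/2}\le e^{C\Gamma}.
\end{equation}
Bound $(1+g_i^{(1)}/f_i)^{1/2}$ by
$1+\sum_k(\varphi_{\theta_k,i}/f_i)^{1/2}\one\{i\notin N_{\theta_k}(T)\}$ and expand the product
over $i$. The terms are indexed by $K$ disjoint subsets of $[n]$. Take suprema term by term,
use independence, and then drop disjointness. With $f_S=\prod_{i\in S}f_i$, this gives
\[
\E\,e^{Z_1/2}\le\prod_k\Bigl\{1+\sum_{S\ne\emptyset}\int
\Bigl(f_S\sup_{\theta_k:\,S\cap N_{\theta_k}(T)=\emptyset}\varphi_{\theta_k,S}\Bigr)^{1/2}\Bigr\}.
\]
Fix $k$ and $S$, and put $R=R_k$. The function $\sqrt{f_S}$ is at most a sum of $\Km^{|S|}$ terms
$\sqrt{\bar\varphi}$, where $\bar\varphi=\prod_{i\in S}\bar\varphi_{j_i,i}$. Fix one such term.
Group the admissible $\theta$ into the shells
\[
w\le\sum_{i\in S}\rho^2(\varphi_{\theta,i},\bar\varphi_{j_i,i})<2w,\qquad
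w=2^l|S|T^2,\quad l=0,1,\ldots
\]
A shell has squared $\rho_S$-diameter at most $8w$. Split it by Lemma~\ref{sht} with
$\varepsilon=1/(128\chi)$. In one part, let $\varphi_0=\varphi_{\theta_0,S}$ and
$\Phi=\sup\varphi_{\theta,S}/\varphi_0$. H\"older's inequality with exponents $2,4,4$ gives
\[
\int\sqrt{\bar\varphi\varphi_0\Phi}\le\Bigl(\int\sqrt{\bar\varphi\varphi_0}\Bigr)^{1/2}
\Bigl(\int\bar\varphi\Bigr)^{1/4}\Bigl(\int\varphi_0\Phi^2\Bigr)^{1/4}
\le\exp\Bigl(-\frac w{32\chi}+\frac w{64\chi}+CD_R\Bigr).
\]
Since $w/(64\chi)=4\cdot2^l|S|\ln n$, the sum over parts and shells is at most
$e^{CD_RL}n^{-4|S|}$. Finally, $\sum_S\Km^{|S|}n^{-4|S|}\le(1+n^{-3})^n\le e$. This proves
\eqref{Z1}.

\apart{C.4 Close components missed by the localization.}
We show that
\begin{equation}\label{Z2}
\E\,e^{Z_2}\le e^{9\eta M+C\Gamma}.
\end{equation}
Put $u_k(\theta)=\tilde\pi_k|E_k\cap N_\theta(2T)|$. By \eqref{Emass},
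$1\le e^{6\eta M}\prod_ke^{-6u_k(\theta_k)}$ on $\Xi$. Insert this factor and expand as in C.3.
We obtain $\E\,e^{Z_2}\le e^{6\eta M}\prod_k(1+I_k)$, where
\[
I_k=\sum_{\emptyset\ne S\subset E_k}(2\tilde\pi_k)^{|S|}
\int\sup_{\theta:\,S\subset N_\theta(T)}e^{-6u_k(\theta)}\varphi_{\theta,S}.
\]
Group the sets $S$ according to $B=B(S)$. For each $B$, apply Lemma~\ref{cells} with $t=T$. For
a cell $\mathcal C$ with associated set $G$, let
\[
F=E_k\cap G\cap\bigcup_{\theta\in\mathcal C}N_\theta(T).
\]
Since $\delta\le T$, we have $F\subset N_\theta(2T)$ for every $\theta\in\mathcal C$. Hence
$u_k\ge\tilde\pi_k|F|$ on $\mathcal C$.

Suppose that $B(S)=B$ and that $S\subset E_k\cap N_\theta(T)$ for some $\theta\in\mathcal C$.
Since $S\subset\cA(B)$, we have $B\subset S\subset F$. Lemma~\ref{sht} with $w=|S|$ gives
$\int\sup_{\mathcal C}\varphi_{\theta,S}\le\exp(|S|+CD_{R_k}L)$. As $2e\le6$, the contribution of
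the pair $(B,\mathcal C)$ to $I_k$ is at most
\[
e^{CD_{R_k}L}(6\tilde\pi_k)^{|B|}(1+6\tilde\pi_k)^{|F|}e^{-6\tilde\pi_k|F|}
\le e^{CD_{R_k}L}(6\tilde\pi_k)^{|B|}.
\]
Summing over the cells and over $B\subset E_k$ with $|B|\le2d$,
\[
I_k\le e^{C\Gamma_{R_k}}(6/\eta)^{2d}(1+\eta\tilde\pi_k)^{|E_k|}
\le\exp(C\Gamma_{R_k}+\eta\tilde\pi_k|E_k|).
\]
Now \eqref{Emass} gives \eqref{Z2}.

\apart{C.5 The localized mixture.}
We show that, for $0<\zeta\le1$,
\begin{equation}\label{Z3}
\E\,e^{\zeta Z_3/2}\le e^{C\zeta^2M+C\Gamma}.
\end{equation}
On $\Xi$, define
\[
\rho^*(\xi,\xi')=\max_k\Bigl\{|\ln(\pi_k/\pi'_k)|\vee\max_{i\in G_k}
\rho_i(\theta_k,\theta'_k)\Bigr\}\le\delta .
\]
By \eqref{Emass}, $H(f,\tilde g)\le3\sqrt M$, so $H(\tilde g,\tilde g')\le6\sqrt M$. Indices $i$
outside $\bigcup_kG_k$ play no role in the increments and are omitted from them.

\medskip\noindent\textit{Step 1: Moments.}
Let $|u|\ge1$ and $|u|\chi\rho^*(\xi,\xi')\le1/2$. For $i\in G_k$, Lemma~\ref{gauss} gives
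\begin{equation}\label{mom0}
\int\varphi_{\theta'_k,i}
\Bigl(\frac{\pi_k\varphi_{\theta_k,i}}{\pi'_k\varphi_{\theta'_k,i}}\Bigr)^u\le e .
\end{equation}
Since $z\mapsto z^u$ is convex, Jensen's inequality yields
\begin{equation}\label{mom}
\int\tilde g'_i\Bigl(\frac{\tilde g_i}{\tilde g'_i}\Bigr)^u\le e,\qquad
\int(f_i+\tilde g'_i)\Bigl(\frac{f_i+\tilde g_i}{f_i+\tilde g'_i}\Bigr)^u\le1+e .
\end{equation}
Take $u=\pm1/(2\chi\rho^*)$, and use $(\sqrt z-1)^2\le Cu^{-2}(z^u+z^{-u})$ for $|u|\ge2$. We get
\begin{equation}\label{lip}
H(\tilde g,\tilde g')\le C\chi\sqrt n\,\rho^*(\xi,\xi').
\end{equation}

\medskip\noindent\textit{Step 2: Entropy.}
Let $\mathsf d=\max\{\rho^*/\delta,\,H(\tilde g,\tilde g')/(6\sqrt M)\}\le1$. We claim that, for
$0<t\le1$, $\Xi$ splits into at most $(C\ln n/t)^{CD}$ sets of $\mathsf d$-diameter at most $t$.
For the term $\rho^*/\delta$, this is Lemma~\ref{cover}(i). If $t\le1/n$, the same lemma at scale
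$ct^2$, together with \eqref{lip}, handles the Hellinger term. It remains to bound the size of a
family whose pairwise distances $H$ are at least $t\sqrt M$, when $t>1/n$.

Fix $\xi^0\in\Xi$ and use the Hilbert norm $\|v\|^2=\sum_i\int v_i^2/\tilde g_i^0$. Put
$z=\tilde g/\tilde g^0$ and $z'=\tilde g'/\tilde g^0$. Where both lie in $[1/2,2]$, the ratio of
$(z-z')^2$ to $(\sqrt z-\sqrt{z'})^2$ lies in $[2,8]$. Elsewhere, both quantities are at most
$2^{2-u}(z^u+z^{-u}+z'^u+z'^{-u})$, where $u=16\ln n$. By \eqref{mom}, this second region
contributes at most $16en2^{-u}\le\epsilon_n^2$, where $\epsilon_n=1/(6n)$. Thus
\begin{equation}\label{equiv}
H(\tilde g,\tilde g')-\epsilon_n\le\|\tilde g-\tilde g'\|\le3H(\tilde g,\tilde g')+\epsilon_n .
\end{equation}

Let $v_{k,i}=\ln\{\pi_k\varphi_{\theta_k,i}/(\pi_k^0\varphi_{\theta_k^0,i})\}$ and
\[
P_{\xi,i}=\sum_k\one\{i\in G_k\}\,\pi_k^0\varphi_{\theta_k^0,i}\sum_{l<N}\frac{v_{k,i}^l}{l!}.
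\]
The remainder of the Taylor series of $e^v$ is at most $2^{-N}e^{3|v|}$. The Cauchy--Schwarz
inequality in $k$ and \eqref{mom0} with $u=\pm6$ give
$\|\tilde g-P_\xi\|^2\le2en4^{-N}\le\epsilon_n^2$ for $N=\lceil C\ln n\rceil$.

Write $\beta_k=U_kV_k$ with inner dimension $R_k$, and treat
$c_k=\ln\pi_k+\frac12\ln\det\Omega_k$ as a free variable. Then $v_{k,i}(y)$ is a polynomial of
degree at most $5$ in $(c_k,U_k,V_k,\Omega_k)$. So $P_\xi$ lies in the image of a polynomial map
of degree at most $5N$ in at most $2D$ variables. Its coefficients have finite norm, since they
are Gaussian components of $\tilde g^0$ times polynomials in $y$. By \eqref{equiv}, the points
$P_\xi$ of our family have pairwise distances in $[t\sqrt M/2,19\sqrt M]$.
Lemma~\ref{cover}(iii) proves the claim.

\medskip\noindent\textit{Step 3: Increments.}
Let $\mathsf d(\xi,\xi')\le t\le1$ and
$X_i=(2\zeta/t)\ln\{(f_i+\tilde g_i)/(f_i+\tilde g'_i)\}(Y_i)$. Pointwise,
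$f\ln^2\{(f+\tilde g)/(f+\tilde g')\}\le4(\sqrt{\tilde g}-\sqrt{\tilde g'})^2$. Hence
$\sum_i\E X_i^2\le576\zeta^2M$. The second bound in \eqref{mom}, with $u=\pm16t^{-1}\ln n$, gives
$\E e^{(1+\ln n)|X_i|}\le8$. So $\E e^{|X_i|}\one\{|X_i|>1\}\le8/n$. Since
$e^x-1-x\le x^2+e^{|x|}\one\{|x|>1\}$,
\[
\ln\E\exp\sum_i(X_i-\E X_i)\le\sum_i\E(e^{X_i}-1-X_i)\le576\zeta^2M+8 .
\]
Put $Z_\xi=\ell(\tilde g)-\E\,\ell(\tilde g)$. Lemma~\ref{chain}, with $b=CDL$, gives
$\E\exp\{\zeta(Z_3-Z_{\xi^0})\}\le e^{C\zeta^2M+C\Gamma}$.

For $x\ge-\ln2$, we have $e^{\zeta x}-1-\zeta x\le C\zeta^2(e^{x/2}-1)^2$. Applied to the terms of
$\ell(\tilde g^0)$, this gives
\[
\ln\E\,e^{\zeta Z_{\xi^0}}\le C\zeta^2H^2\{f,(f+\tilde g^0)/2\}\le C\zeta^2M .
\]
The Cauchy--Schwarz inequality now proves \eqref{Z3}.

\apart{C.6 Conclusion.}
We have $9\eta<1/192$. Take for $\zeta$ a sufficiently small absolute constant. By \eqref{Z1},
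\eqref{Z2}, \eqref{Z3} and Markov's inequality, each $Z_j$ exceeds $M/192$ with probability at
most $e^{C\Gamma-cM}$. By \eqref{split}, and after restoring the factors $e^{C\Gamma}$ of C.1 and
C.2, we obtain \eqref{goal}. \qed

\apart{D. Proof of the lower bound in Theorem~\ref{minimax}}

All covariance matrices equal the identity, and $n\ge n_0(\gamma)$ is large. Since the supremum
is over designs, we may treat the three terms of $\Psi$ separately.

\apart{D.1 Preliminaries.}
Let $I\ge1$ and $\cN\ge2^{16}$ be integers, and put $\epsilon^2=I\ln\cN/(8000n)$. Suppose we have
densities $s_\omega\in\mathcal F(K,d,R)$, indexed by $\omega\in[\cN]^I$, and a density $s_0$ such
that
\begin{equation}\label{fano}
\KL(s_\omega,s_0)\le500\epsilon^2,\qquad h^2(s_\omega,s_{\omega'})\ge\epsilon^2/512,
\end{equation}
the latter whenever $\omega$ and $\omega'$ differ in at least $I/2$ coordinates. A greedy choice
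gives at least $\cN^I/(2^I\cN^{I/2})\ge\cN^{I/4}$ words that are pairwise this far apart. Fano's
lemma \cite[Chapter~2]{Tsy} then bounds the minimax risk from below by $\epsilon^2/4096$. In each
construction, $I\ln\cN\le C\Psi$, so $\epsilon^2\le Cn^{-\gamma}$.

The predictors are grouped into blocks, and each type of design point is supported on one
block. There are at most $n$ types. We repeat them equally often, so as to fill at least half of
the sample, and set the remaining $x_i$ to zero.

In D.2 and D.3, groups of components are translated by distinct multiples of $\Lambda e_1$, where
$e_1$ is the first basis vector of $\R^q$. Revealing the group can only increase $\KL$. As
$\Lambda\to\infty$, the Hellinger distances converge to those obtained when the group is
revealed. There are finitely many hypotheses, so we may compute with revealed groups and lose
only a factor $2$ in $h^2$.

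\apart{D.2 The term $KR(d+q)\ln\ln n$.}
We adapt the nearly orthogonal alternatives of \cite{Hart}. Let $(q',d')=(q,R)$ if $q\ge d$, and
$(q',d')=(R,d)$ otherwise. We use only the first $q'$ responses and $d'$ predictors. The rank
constraint then holds automatically, and $q'd'\ge R(d+q)/2$.

Put $\sigma^2=\gamma\ln n/12$, and let $\varphi_0$ be the standard Gaussian density. On one block
we construct matrices $\beta_1,\ldots,\beta_\cN$ with $|\beta_jx|\le\sigma$, and a number $V\ge1$,
such that the functions $u_j=\varphi_0(y-\beta_jx)/\varphi_0(y)-1$ satisfy
\begin{equation}\label{orth}
\|u_j\|_2^2\le2V,\qquad\|u_j-u_{j'}\|_2^2\ge V/4\ \ (j\ne j'),\qquad\|u_j\|_3^3\le2n^{\gamma/4}.
\end{equation}
Here $y\sim\varphi_0$ and $x$ is uniform over the types of the block. The third bound follows
from $\E(1+u_j)^3\le e^{3\sigma^2}$. For the other two, we use
$\int\varphi_0u_ju_{j'}=\exp\langle\beta_jx,\beta_{j'}x\rangle-1$.

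If $q'\ge2$, a block is one predictor, with the single type $x=1$. Take
$\cN=\lceil(\sigma/2)^{q'-1}\rceil$ points at mutual distances at least $2$ on the sphere of
radius $\sigma$ in $\R^{q'}$. They are obtained by lifting a maximal $2$-separated subset of the
ball of radius $\sigma$ in $\R^{q'-1}$. Their inner products are at most $\sigma^2-2$, so
\eqref{orth} holds with $V=e^{\sigma^2}$.

If $q'=1$, then $d'=d\ge2$. A block is two predictors, with types
$x_{(l)}=(\cos(l/\cN),\sin(l/\cN))^\top$ for $l\le\cN=\lfloor\sqrt\sigma\rfloor$. Take
$\beta_j=\sigma x_{(j)}^\top$. Then $|\beta_jx_{(l)}|^2$ equals $\sigma^2$ if $l=j$, and is at most
$\sigma^2-\sigma/2$ otherwise. So \eqref{orth} holds with $V=e^{\sigma^2}/\cN$; for the second
bound, keep only the type $l=j$.

Now form $\lfloor K/2\rfloor$ equally weighted groups of two components. Group $k$ is translated
by $\Lambda k(\sum_{j\le d'}x_j)e_1$. Before translation, its density on block $b$ is
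\[
(1-\pi)\varphi_0(y)+\pi\varphi_0(y-\beta_{\omega_{k,b}}x)=\varphi_0(1+\pi u_{\omega_{k,b}}),
\qquad\pi=\epsilon/\sqrt V .
\]
Here $I$ is the number of pairs $(k,b)$, so $I\ln\cN$ is of order $Kq'd'\ln\ln n$. Let $s_0$
correspond to $\pi=0$. Bounding $\KL$ by the $\chi^2$ divergence gives
$\KL(s_\omega,s_0)\le2\epsilon^2$. For $v,v'\ge-1$,
\[
(\sqrt{1+v}-\sqrt{1+v'})^2\ge(v-v')^2/8-|v|^3-|v'|^3 .
\]
A pair $(k,b)$ at which two words differ therefore has squared Hellinger distance at least
$\epsilon^2/32-4\pi^3n^{\gamma/4}\ge\epsilon^2/64$, because $\pi\le\epsilon\le Cn^{-\gamma/2}$.
Averaging over the pairs gives \eqref{fano}.

\apart{D.3 The term $Kd\ln K$.}
We may assume $K\ge\ln n$, since this term is otherwise smaller than the first. Let
$k=\lfloor K/102\rfloor$ and $M=\lfloor\sqrt k\rfloor$. A \emph{line} is a map $l\mapsto u+vl$ on
$[M]$, with $u\in[100k]$ and $v\in[M]$. Its values lie in $[101k]$. For a list $\mathsf a$ of $k$
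lines, let $n_{\mathsf a}(l,y)$ be the number of its entries through $(l,y)$. Call $\mathsf a$
\emph{regular} if:
\begin{itemize}
\item[(i)] $\sum_{l,y}n_{\mathsf a}(l,y)^2\le4kM$;
\item[(ii)] every line absent from $\mathsf a$ passes through at most $M/2$ points where
$n_{\mathsf a}>0$.
\end{itemize}

Choose the $k$ lines independently and uniformly. Each passes through a given point with
probability at most $1/(100k)$. The sum in (i) thus has mean at most $1.01kM$. Two distinct lines
meet at most once. For a given line, the number of entries that differ from it and meet it is
binomial with mean at most $M/100$. So (ii) fails with probability at most
$100kM(e/50)^{M/2}$. For large $k$, at least half of all lists are therefore regular.

The proportion of lists with at least $k/2$ entries in a given list is at most
$2^k(100M)^{-k/2}=(25M)^{-k/2}$. Hence we can greedily choose $\cN=\lceil M^{k/2}\rceil$ regular
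lists, each having fewer than $k/2$ entries in any earlier one.

Use $I=\lfloor d/2\rfloor$ blocks of two predictors, with types $(1,l/M)^\top$, $l\in[M]$. There
are $101k$ fixed components, with means $\Lambda ye_1$ for $y\in[101k]$ and weights
$(1-\epsilon)/(101k)$. There are $k$ further components, each of weight $\epsilon/k$. On block $b$,
their means are $\Lambda(u+vl)e_1$, where $(u,v)$ runs through the list numbered $\omega_b$. All
these means are linear in $x$, and the coefficient matrices have rank one. At type $l$ of a block
with list $\mathsf a$, the revealed group $y$ has law
\[
\frac{1-\epsilon}{101k}+\frac\epsilon k\,n_{\mathsf a}(l,y).
\]
By (i), its $\chi^2$ divergence from the uniform law, averaged over $l$, is at most
$404\epsilon^2$.

Let $\mathsf a'$ be a later list than $\mathsf a$. By (ii), the sum of $n_{\mathsf a'}$ over the
points where $n_{\mathsf a}=0$ is at least $kM/4$. Such a point contributes at least
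$\epsilon^2n_{\mathsf a'}(l,y)/(8k)$ to the squared Hellinger distance at type $l$. The average over
$l$ is thus at least $\epsilon^2/32$. This gives \eqref{fano}, with $I\ln\cN$ of order $Kd\ln K$.

\apart{D.4 The term $d\ln(ep/d)$.}
This is the classical cost of sparse regression \cite{RWY}; we include the short argument for our
loss. Let $\cN=\lfloor p/d\rfloor$. We may assume $\cN\ge\ln n$, since the first term dominates
otherwise. Put $M=\lfloor n/d\rfloor$. As $\ln\cN\le M/8$, there are $\cN$ binary words of length
$M$ at mutual Hamming distances at least $M/4$.

Use $I=d$ blocks of $\cN$ predictors. In each block, the $l$th type lists the $l$th letters of
these words. Let $s_\omega$ be the single Gaussian regression whose first response has coefficient
$\epsilon$ on predictor $\omega_b$ of each block $b$. All other coefficients are zero. Then
$\KL(s_\omega,\varphi_0)\le\epsilon^2/2$. At a design point where two means differ, the squared
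Hellinger distance is $2(1-e^{-\epsilon^2/8})\ge\epsilon^2/8$. Hence \eqref{fano} holds, with
$I\ln\cN$ of order $d\ln(ep/d)$. \qed

\end{document}
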